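# Self-Sustained Transmissions in Stable Linear Event-Triggered Loops of Order n Begin at a Loop Gain of Order 1/log n

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the gain of an event-triggered loop must be to prevent it from transmitting forever after its inputs have settled. For stable, strictly proper linear loops of order $n$, we show that the critical $H_\infty$ gain is of order $1/\log n$. With a constant triggering threshold it lies between $1/(40\log(100n))$ and $\pi/(2\log n)$. The same order holds for the relative condition $|e|^2>\delta|y|^2$ used by Rahnama, Xia and Antsaklis, for each fixed $\delta\in(0,1)$, when two or more outputs are allowed and the output is required to stay away from zero. For networks of such systems with rate-bounded delays, bounded transmission errors, thresholds bounded below and total gain at most a suitable multiple of $1/\log n$, we bound the number of events by the total variation of the response under continuous communication. Our examples also show that the passivity indices and signal amplitudes in the design of those authors cannot give a positive lower bound on inter-event times, even on average.

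## 1 Introduction

In an event-triggered networked control system, a signal is sent only after it has moved sufficiently far from its last sample. The network should therefore become quiet once the inputs have settled. However, every update of a hold is a step applied to the plant, and the response to that step can cause further updates. A loop may be stable and still keep its own traffic alive.

Rahnama, Xia and Antsaklis [1], building on [2], use passivity indices to design loops with delays, quantizers, dropouts and relative triggering conditions. They also seek to control the traffic with the same information. Their Proposition 1 states a lower bound on inter-event times in terms of the conic sector of the plant and the amplitudes of the signals. A change of time scale preserves these data, so a bound in units of time cannot be expected. The *number* of events is unaffected by such a change, and one may hope that a narrow enough sector bounds it. In this report we determine how far that hope is justified for sectors $\|G\|_\infty\le\gamma$.

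Earlier work approaches the traffic in three ways.

1. Minimum inter-event times are obtained from a model of the dynamics, using absolute thresholds or waiting times [3, 5]. Relative output conditions are known to permit accumulation of events at zeros of the output [3, 4]. These results concern the spacing of events and do not say whether they end.
2. Limit cycles of send-on-delta loops are computed for given plants [6]. They have been characterized for low-order processes with dead time under PI control [7, 8].
3. The impulse response of a stable, strictly proper system of order $n$ has $L_1$ norm at most $2n\|G\|_\infty$ [9, 10]. A small-gain argument in total variation then shows that a loop with a constant threshold falls silent if $\|G\|_\infty<1/(2n)$. This is the best criterion in terms of gain and order that we know of.

For stable, strictly proper linear loops we replace $1/n$ by $1/\log n$, and we prove that this order is optimal. Theorem 1 treats the relative condition of [1] in a single loop with settling inputs. Theorem 2 counts the events of a network with rate-bounded delays, bounded transmission errors and thresholds bounded below. Theorem 3 constructs loops of gain below $\pi/(2\log n)$ that never stop transmitting.

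The main difficulty is that events may cluster on arbitrarily many time scales. We show that, by causality, each inter-event interval contributes only $O(\log n)$ relevant scales, and that the $H_\infty$ norm controls each of them. The supporting tools are classical: the Hankel expansion used in [9, 10], Marchaud's formula for a derivative [12], and Hardy's inequality. The examples use the logarithmic peaks of the conjugate series of a square wave [13]. Their stability is checked through the return map, as in [11].

Section 2 gives the preliminaries, Section 3 states the problem, and Section 4 describes the network. Sections 5 and 6 prove the bounds on the traffic. Section 7 contains the examples, and Section 8 concludes.

## 2 Mathematical Preliminaries

Signals take values in Euclidean spaces of any finite dimension, and logarithms are natural. We write $\mathcal G_n$ for the stable, strictly proper, real rational transfer matrices of McMillan degree at most $n$. If $G\in\mathcal G_n$ has impulse response $g$, then $Gu=g*u$. An input given for $t\ge0$ is extended by zero in this convolution.

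**Definition 1.** A system is IF-OFP$(\nu,\rho)$ if it is dissipative with respect to the supply rate $u^Ty-\rho|y|^2-\nu|u|^2$.

**Lemma 1.** *For $G\in\mathcal G_n$ there is a nonincreasing function $g^*$ on $(0,\infty)$ with $\|g(t)\|\le g^*(t)$ and $\int_0^\infty g^*\le 6n\|G\|_\infty$.*

*Proof.* The Hankel operator of $G$ has rank at most $n$ and norm at most $\|G\|_\infty$. Its Schmidt expansion is $g(s+t)=\sum_i s_i a_i(s)b_i(t)^T$, with at most $n$ terms, $0<s_i\le\|G\|_\infty$, and continuous unit vectors $a_i,b_i$ of $L_2(0,\infty)$. Put $\psi=\frac12\sum_i s_i(|a_i|^2+|b_i|^2)$. Write $t=s+(t-s)$ and average over $s\in[t/3,2t/3]$. This gives

$$\|g(t)\|\le\frac3t\int_{t/3}^{2t/3}\psi(s)\,ds\le 2\int_{t/3}^\infty\frac{\psi(s)}{s}\,ds=:g^*(t).$$

Finally, $\int g^*=6\int\psi=6\sum_i s_i$. ∎

We set $g^*=0$ at negative times. We measure signals through the differences $D_hx(t)=x(t)-x(t-h)$. The half-plane $\{(t,h):h>0\}$ carries the measure $dt\,dh/h^2$, and $\|Dx\|_A$ denotes the $L_2$ norm of $(t,h)\mapsto D_hx(t)$ on a set $A$.

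**Definition 2.** Let $P=\{p_0<\dots<p_M\}$, $I_k=[p_k,p_{k+1})$, $\ell_k=p_{k+1}-p_k$ and $L\ge4$. Define

$$\Sigma=\bigcup_{k<M}I_k\times[\ell_k/L,\infty).$$

Let $\Sigma^-$ and $\Sigma^+$ consist of the points $(t,h)\in\Sigma$ with $t-h<p_k$ and with $t+h\ge p_{k+1}$, respectively, where $t\in I_k$. Finally, put

$$\omega_k(x)=\int_0^{\ell_k/L}\int_{p_{k+1}-h}^{p_{k+1}}|D_hx(t)|\,\frac{dt\,dh}{h^2}.$$

The part of $\Sigma^-$, or of $\Sigma^+$, above a single interval $I_k$ has measure

$$\int_{\ell_k/L}^\infty\min(h,\ell_k)\frac{dh}{h^2}=1+\log L=:\Lambda(L).\tag{1}$$

This does not depend on $\ell_k$. Note also that $\Sigma^-=\Sigma^-(P,L)$ can only grow when points are added to $P$.

**Lemma 2.** *Let $x$ be bounded and left-continuous on $(-\infty,p_M]$, and constant on $(-\infty,p_0]$. Then*

$$\log2\,\sum_{k<M}|x(p_{k+1})-x(p_k)|\le\iint_{\Sigma^+}|D_hx(t)|\frac{dt\,dh}{h^2}+\sum_{k<M}\omega_k(x).$$

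*Proof.* Choose unit vectors $\phi_k$ with $\phi_k^T(x(p_{k+1})-x(p_k))=|x(p_{k+1})-x(p_k)|$, and let $\phi=\sum_k\phi_k1_{I_k}$. Set

$$F(h)=\frac1h\int\phi^TD_hx\,dt=\sum_k\phi_k^T\Big(\frac1h\int_{p_{k+1}-h}^{p_{k+1}}x-\frac1h\int_{p_k-h}^{p_k}x\Big).$$

Then $F(0+)$ is the sum to be estimated, and $F(\infty)=0$. Frullani's formula gives

$$F(0+)\log2=\int_0^\infty\big(F(h)-F(2h)\big)\frac{dh}{h}.$$

Since $D_{2h}=2D_h-D_h^2$,

$$F(h)-F(2h)=\frac1{2h}\int(\phi(t)-\phi(t+h))^TD_hx(t)\,dt.$$

The first factor has norm at most 2. The integrand vanishes unless $t\in I_k$ and $t+h\ge p_{k+1}$ for some $k$. Splitting at $h=\ell_k/L$ gives the two terms. ∎

Throughout, we use

$$L_0=(100n)^2,\qquad \Lambda_0=\Lambda(L_0),\qquad 9<\Lambda_0\le\tfrac{20}9\log(100n).\tag{2}$$

## 3 Problem Statement

The basic event-triggered loop is

$$y=f+G\hat y,\qquad \hat y(t)=y(t_k)\ \text{ for } t\in[t_k,t_{k+1}),\qquad t_0=0,\tag{3}$$

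with $G\in\mathcal G_n$ square. The sign of the feedback is included in $G$. The signal $f$ collects the responses to the initial state and to external inputs. The next event occurs as soon as one of the following conditions, fixed in advance, is met:

$$|y-\hat y|>\Delta,\qquad\Delta>0,\tag{4}$$

$$|y-\hat y|^2>\delta|y|^2,\qquad 0<\delta\le1.\tag{5}$$

Condition (4) is send-on-delta, and (5) is the condition of [1]. Since $y$ is continuous, the corresponding equality holds at each event, before the hold is updated.

**Definition 3.** A signal $f\in C^1[0,\infty)$ is *settling* if $|\dot f(t)|\le ce^{-at}$ for some $a,c>0$. The loop (3) is *self-sustaining* if, for some settling $f$, it has infinitely many events and $\inf_k|y(t_{k+1})-y(t_k)|>0$.

Constant inputs and arbitrary initial states produce settling signals. The requirement on the increments is automatic under (4). Under (5) it says that the output stays away from zero, which excludes the known mechanism of [3, 4].

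We seek the *critical gain*: the infimum of $\|G\|_\infty$ over all self-sustaining loops with $G\in\mathcal G_n$, in any signal dimension. We denote it by $\gamma_{\rm abs}(n)$ for (4) and by $\gamma_{\rm rel}(n,\delta)$ for (5).

## 4 Structure of the Networked Control System

### 4.1 Subsystems and Event-Triggering Conditions

A network has finitely many outputs $y_i$, each with an event detector, and finitely many links $l$. Link $l$ carries output $s(l)$ to a hold, whose content $u_l$ acts on output $o(l)$:

$$y_i=f_i+\sum_{l:\,o(l)=i}G_lu_l,\qquad G_l\in\mathcal G_n,\qquad\gamma=\sum_l\|G_l\|_\infty.\tag{6}$$

The $f_i$ are continuous, and outputs are extended to $t<0$ by their initial values.

For a stable, strictly proper linear plant $G_p$ and controller $G_c$, the architecture of [1] has two outputs and three links. In terms of the entries $m_{ij}$ of its transformation matrix,

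$$G_1=\frac{m_{21}}{m_{22}}G_p,\qquad G_2=-\frac1{m_{22}}G_p,\qquad G_3=m_{11}G_c.$$

The first link is the local feedback at the plant. The other two cross the network.

We consider a solution on $[0,T]$ and make three assumptions.

**(A1)** Every detector takes a sample at time 0. The total number $N$ of events in $(0,T]$ is finite, and consecutive samples of each detector differ in norm by at least $\Delta>0$.

### 4.2 Time-Varying Delays

**(A2)** Each link has a map $\chi_l:\mathbb R\to\mathbb R$ with $\chi_l(t)\le t$, whose difference quotients lie in $[c_l,\lambda c_l]$ for some $c_l>0$. The constant $\lambda\ge1$ is common to all links.

Here $\chi_l(t)$ is the sending time of a packet that would arrive at time $t$. For a delay $T_l$ with $|\dot T_l|\le d<1$, as in [1], $\chi_l$ is the inverse of $t\mapsto t+T_l(t)$, and $\lambda=(1+d)/(1-d)$. The length of the delay is unrestricted.

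### 4.3 Signal Quantizations and Packet Dropouts

**(A3)** Each $u_l$ is a right-continuous step function with at most $N$ jumps in $(0,T]$, and $|u_l-y_{s(l)}\circ\chi_l|\le E$ on $[0,T]$.

Suppose, for example, that the detectors use (4), that at most $d_0$ consecutive packets are lost, and that the quantization error referred to the detector is at most $q$. Then $E=(d_0+1)\Delta+q$ will do. Here each hold starts with its first sample; the effect of a different initial content can be moved into $f_i$. Condition (5) fits the same assumptions on any interval $[0,T]$ on which the norms of the outputs lie between two positive constants.

## 5 Main Results

### 5.1 The Response of a Linear System to a Held Signal

**Lemma 3.** *Let $G\in\mathcal G_n$, $\gamma=\|G\|_\infty$ and $L\ge L_0$. Let $v$ vanish before $p_0$ and be constant on each $I_k$. Put $z=Gv$ and $U=\|Dv\|_{\Sigma^-}$. Then*

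$$\|Dz\|_\Sigma\le\tfrac54\gamma U,\qquad\Big(\sum_k\omega_k(z)^2\Big)^{1/2}\le\tfrac14\gamma U,\tag{7}$$

$$\sum_{k<M}|z(p_{k+1})-z(p_k)|\le2\gamma\sqrt{M\Lambda(L)}\;U.\tag{8}$$

*Proof.* Let $K=6n\gamma$. For a given $h$, call $I_k$ *long* if $\ell_k>Lh$ and *short* otherwise. The section of $\Sigma$ at height $h$ is the union of the short intervals.

Let $a_h$ and $b_h$ be the restrictions of $D_hv$ to the short and to the long intervals, extended by zero. By time invariance and causality, $D_hz=Ga_h+Gb_h$ up to time $p_M$. On $I_k$, the function $D_hv$ vanishes for $t\ge p_k+h$. Hence

$$\int_0^\infty\|a_h\|_2^2\,\frac{dh}{h^2}=U^2.\tag{9}$$

We next show that $b_h$ has little effect outside the first halves of the long intervals. Let $F_h$ be the complement of these half-intervals, and put $\psi_k(s)=|v(p_k)-v(p_k-s)|$. On a long interval, $|b_h|$ is supported in $[p_k,p_k+h)$ and has mass

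$$\beta_k(h)=\int_0^h\psi_k(s)\,ds.$$

Define $c_h\ge0$ by spreading this mass uniformly over the second quarter of $I_k$, for every long $I_k$. A point of $F_h$ lies either before $p_k$ or after that quarter. The mass has moved to later times and $g^*$ is nonincreasing, so

$$g^**|b_h|\le g^**c_h\quad\text{on }F_h.\tag{10}$$

By Hardy's inequality,

$$\int_0^\infty\|c_h\|_2^2\frac{dh}{h^2}=\sum_k\frac4{\ell_k}\int_0^{\ell_k/L}\frac{\beta_k(h)^2}{h^2}dh\le\sum_k\frac{16}{\ell_k}\int_0^{\ell_k/L}\psi_k^2.$$

On the other hand,

$$U^2\ge\sum_k\int_{\ell_k/L}^{\ell_k}\Big(\int_0^h\psi_k^2\Big)\frac{dh}{h^2}\ge\sum_k\frac{L-1}{\ell_k}\int_0^{\ell_k/L}\psi_k^2.$$

These two estimates, together with (10) and Young's inequality, give

$$\Big(\int_0^\infty\big\|g^**|b_h|\big\|_{L_2(F_h)}^2\frac{dh}{h^2}\Big)^{1/2}\le\frac{4KU}{\sqrt{L-1}}\le\tfrac14\gamma U.\tag{11}$$

The short intervals lie in $F_h$, and $\|Ga_h\|_2\le\gamma\|a_h\|_2$. Thus (9) and (11) prove the first inequality in (7).

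For the second, let $q_h=g^**(|a_h|+|b_h|)$, which bounds $|D_hz|$ up to time $p_M$. By (9) and (11),

$$\int_0^\infty\|q_h\|_{L_2(F_h)}^2\frac{dh}{h^2}\le(2KU)^2.$$

On a long interval, $q_h$ is nonincreasing after $p_k+h$. Let $R_k(h)$ be the integral of $q_h^2$ over the third quarter of $I_k$, which lies in $F_h$. Then $|D_hz|^2\le4R_k(h)/\ell_k$ on $[p_{k+1}-h,p_{k+1}]$. The Cauchy–Schwarz inequality in $h$ yields

$$\omega_k(z)^2\le\frac4L\int_0^{\ell_k/L}R_k(h)\frac{dh}{h^2}.$$

Summing over $k$ gives $\sum_k\omega_k(z)^2\le16K^2U^2/L\le(\gamma U/4)^2$.

Finally, apply Lemma 2 to $z$. By (1), (7) and Cauchy–Schwarz, the left side of (8) is at most

$$\frac{\gamma U}{\log 2}\Big(\tfrac54\sqrt{M\Lambda(L)}+\tfrac14\sqrt M\Big).$$

Since $\Lambda(L)>9$ and $4/(3\log2)<2$, (8) follows. ∎

**Remark 1.** By (1) and (8), the sum of the increments of $z$ over $P$ is at most $4\gamma M\Lambda_0\sup|v|$. The average increment is therefore $O(\gamma\log(100n))\sup|v|$, however the points are placed.

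### 5.2 Analysis of the Relative Triggering Condition

**Theorem 1.** *Consider the loop (3) with $G\in\mathcal G_n$, condition (5) with $\delta\in(0,1)$, a settling $f$, and $y(0)\ne0$. If*

$$\|G\|_\infty\le\frac{(1-\sqrt\delta)^2}{80\log(100n)},$$

*then $\sum_k|y(t_k)|^2<\infty$. In particular, if $f(\infty)\ne0$, then either there are finitely many events, or they accumulate at a finite time at which $y$ tends to zero.*

*Proof.* Write $\gamma=\|G\|_\infty$, $\sigma=\sqrt\delta$ and $y_k=y(t_k)$. The triggering condition gives

$$\frac{|y_k|}{1+\sigma}\le|y(t)|\le\frac{|y_k|}{1-\sigma}\ \text{ on }[t_k,t_{k+1}],\qquad|y_{k+1}-y_k|=\sigma|y_{k+1}|.\tag{12}$$

In particular, every $y_k$ is nonzero and the event times increase strictly. Suppose that $Q=\sum_{k<M}|y_k|^2\to\infty$ as $M\to\infty$. We use Definition 2 with $P=\{t_0,\dots,t_M\}$ and $L=L_0$. Constants in $O(\cdot)$ may depend on the solution but not on $M$.

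We first separate the external signal. Put

$$y_*=(I-G(0))^{-1}f(\infty),\qquad v=(\hat y-y_*)1_{t\ge0},\qquad z=Gv.$$

For $t>0$ we have $y=y_*+z+\zeta$, where $\zeta=f-y_*+G(y_*1_{t\ge0})$. This function satisfies $|\zeta|,|\dot\zeta|\le ce^{-at}$ for some $a,c>0$. For this proof only, redefine $y=y_*$ and $\zeta=0$ for $t\le0$, and $\hat y=y_*$ for $t<0$, leaving the samples $y_k$ unchanged. Then $|\hat y-y|\le\sigma|y|$ for all $t\ne0$ up to $t_M$.

For all $h$ we have $\|D_h\zeta\|_2\le2\|\zeta\|_2$. For $h<\ell_0/L$, the section of $\Sigma$ lies in $[t_1,\infty)$, where the $L_2$ norm of $D_h\zeta$ is at most $h\|\dot\zeta\|_{L_2(0,\infty)}$. Hence $\|D\zeta\|_\Sigma=O(1)$. Also,

$$\omega_k(\zeta)\le\frac{\ell_k}Lce^{-a(t_k+\ell_k/2)}\le\frac2L\int_{I_k}ce^{-at}dt,$$

so $\sum_k\omega_k(\zeta)=O(1)$.

We now close the loop. Set

$$U=\|Dv\|_{\Sigma^-},\qquad Y=\|Dy\|_\Sigma,\qquad X=\frac{\sqrt{\Lambda_0Q}}{1-\sigma}.$$

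By (1) and (12), $U$ is finite and $X$ bounds the $L_2$ norm of $(t,h)\mapsto y(t)$ on each of $\Sigma^\pm$. Almost everywhere on $\Sigma$,

$$|D_hv(t)|\le|D_hy(t)|+\sigma|y(t)|+\sigma|y(t-h)|\le2|D_hy(t)|+2\sigma|y(t)|.$$

Thus $U\le2Y+2\sigma X$, while (7) gives $Y\le\frac54\gamma U+O(1)$. Since $\gamma<1/300$, we obtain $U\le\frac{12}5\sigma X+O(1)$. Using (7) again,

$$Y\le3\gamma\sigma X+O(1),\qquad\Big(\sum_k\omega_k(y)^2\Big)^{1/2}\le\tfrac35\gamma\sigma X+O(1).\tag{13}$$

Finally, we apply Lemma 2 to $x=|y|y$. For any vectors $a,b$,

$$\tfrac12(|a|+|b|)|a-b|\le\big||a|a-|b|b\big|\le(|a|+|b|)|a-b|.$$

The upper bound is the triangle inequality. The lower bound follows from

$$(|a|a-|b|b)^T(a-b)=\tfrac12(|a|+|b|)\big(|a-b|^2+(|a|-|b|)^2\big).$$

The lower bound and (12) give $|x(t_{k+1})-x(t_k)|\ge\frac38\sigma|y_k|^2$ for $k\ge1$. The upper bound gives

$$|D_hx|\le(2|y|+|D_hy|)|D_hy|,\qquad\omega_k(x)\le\frac{2|y_k|}{1-\sigma}\,\omega_k(y).$$

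By Lemma 2, Cauchy–Schwarz and (13),

$$\tfrac38\sigma(Q-|y_0|^2)\log2\le2XY+Y^2+\frac{2X}{\sqrt{\Lambda_0}}\Big(\sum_k\omega_k(y)^2\Big)^{1/2}\le7\gamma\sigma X^2+O(X+1).$$

Divide by $\sigma Q$ and let $M\to\infty$. By (2),

$$\tfrac38\log2\le\frac{7\gamma\Lambda_0}{(1-\sigma)^2}\le\frac7{36},$$

which is false. The series therefore converges.

If there are infinitely many events, (12) now shows that $y$ and $\hat y$ tend to zero as $t\uparrow\lim t_k$. If $\lim t_k=\infty$, then (3) gives $f(\infty)=0$. ∎

## 6 Robustness against Delays, Quantizations and Packet Dropouts

We compare the network (6) with its *ideal response* $y^\circ$, obtained with the same delays and continuous, exact communication. It is the unique continuous solution of the Volterra system

$$y_i^\circ=f_i+\sum_{l:\,o(l)=i}G_l\big(y^\circ_{s(l)}\circ\chi_l\big).$$

Let $V^\circ$ be the sum of the total variations of the $y_i^\circ$ on $[0,T]$. The inputs need not be settling.

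**Theorem 2.** *Consider the network (6) under (A1)–(A3), with $\gamma\lambda^{3/2}\le1/20$. Put $\mu=40\gamma\log(100n)$. If $\mu E<\Delta$, then*

$$N\le\frac{1+2\mu}{\Delta-\mu E}\,V^\circ.$$

*Proof.* We may assume that $N\ge1$ and $V^\circ<\infty$. For bounded measurable $x$ on $(-\infty,T]$, define the seminorm

$$\|x\|_*=\sup\left\{\frac{\|Dx\|_{\Sigma^-(P,L)}}{\sqrt{|P|\,\Lambda(L)}}:\ P\subset(-\infty,T]\text{ finite},\ |P|\ge4N,\ L\ge L_0\right\}.$$

It has three properties.

(i) $\|x\|_*\le2\sup|x|$. This follows from (1).

(ii) $\|x\circ\chi_l\|_*\le\lambda^{3/2}\|x\|_*$. To see this, use the coordinates $(\tau,t)$ with $\tau=t-h$. The map $(\tau,t)\mapsto(\tau',t')=(\chi_l(\tau),\chi_l(t))$ sends $\Sigma^-(P,L)$ into $\Sigma^-(\chi_l(P),\lambda L)$, and $\chi_l(P)\subset(-\infty,T]$. Moreover,

$$\frac{d\tau\,dt}{(t-\tau)^2}\le\lambda^2\frac{d\tau'\,dt'}{(t'-\tau')^2},\qquad\Lambda(\lambda L)\le\lambda\Lambda(L).$$

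(iii) If $v$ is a right-continuous step function that vanishes for $t<0$ and has at most $3N$ jumps, then $\|G_lv\|_*\le2\|G_l\|_\infty\|v\|_*$. Indeed, adding the jumps to $P$ enlarges $\Sigma^-$ and multiplies $|P|$ by at most $7/4$. Now apply (7), and note that $\frac54\sqrt{7/4}<2$.

Let $z_i=y_i-y_i^\circ$. Then $z_i=\sum_{o(l)=i}G_lv_l$, where $v_l=(u_l-y^\circ_{s(l)}\circ\chi_l)1_{t\ge0}$. To use (iii), we write $v_l$ as an average of step functions.

Parametrization by arc length gives $y^\circ_{s(l)}\circ\chi_l=\Gamma\circ\theta$ on $[0,T]$. Here $\theta:[0,T]\to[0,N]$ is continuous and nondecreasing, and $\Gamma$ is $(V^\circ/N)$-Lipschitz. For almost every $\xi\in(0,1)$, define

$$\Gamma^\xi(s)=\Gamma(k)+\Gamma'(k+\xi)\,1_{s\ge k+\xi},\qquad s\in[k,k+1),\quad 0\le k<N,$$

with the last interval closed. This function has at most $2N-1$ jumps. It satisfies $\int_0^1\Gamma^\xi d\xi=\Gamma$ and $|\Gamma^\xi-\Gamma|\le2V^\circ/N$.

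Consequently, the step functions $v_l^\xi=(u_l-\Gamma^\xi\circ\theta)1_{t\ge0}$ average to $v_l$. Each has at most $3N-1$ jumps in $(0,T]$, and possibly one at 0. By (A3),

$$|v_l^\xi-z_{s(l)}\circ\chi_l|\le E':=E+2V^\circ/N\quad\text{on }(-\infty,T].$$

Let $Z=\max_i\|z_i\|_*$, which is finite by (i). Properties (i) and (ii) give

$$\|v_l^\xi\|_*\le W:=\lambda^{3/2}Z+2E'.$$

Property (iii) and Minkowski's inequality give $Z\le2\gamma W$. Hence $W\le W/10+2E'$, so $W\le\frac{20}9E'$.

It remains to count the events. For given $l$ and $\xi$, choose a set $P\subset(-\infty,T]$ of exactly $4N$ points that contains 0, the jumps of $v_l^\xi$, and the events of detector $o(l)$. By (8), the sum of the norms of the increments of $G_lv_l^\xi$ between consecutive samples of that detector is at most

$$2\|G_l\|_\infty\sqrt{4N\Lambda_0}\cdot W\sqrt{4N\Lambda_0}=8\|G_l\|_\infty N\Lambda_0W.$$

Average over $\xi$ and sum over $l$. Since $y_i=y_i^\circ+z_i$, assumption (A1) and (2) yield

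$$N\Delta\le V^\circ+8\gamma N\Lambda_0W\le V^\circ+\mu(NE+2V^\circ).$$

Rearranging proves the theorem. ∎

**Remark 2.** For fixed $E/\Delta$, the factor multiplying $V^\circ$ tends to $1/\Delta$ as $\mu\to0$. No smaller factor is possible, as a monotone scalar signal without feedback shows. The factor does not depend on $T$, the lengths of the delays, or the time constants of the subsystems.

**Remark 3.** In the design of [1], $\gamma$ can be reduced by increasing $|m_{22}|$ and decreasing $|m_{11}|$. The price is weaker feedback.

## 7 Examples with Self-Sustained Transmissions

### 7.1 A Bank of Resonators

**Lemma 4.** *Let $r(t)=\sum_{k\ne0}r_ke^{jkt}$ be a real trigonometric polynomial. For $\eta>0$, put*

$$G_\eta(s)=\sum_k\frac{\eta(jk-\eta)r_k}{s+\eta-jk}.$$

*Then $\limsup_{\eta\to0}\|G_\eta\|_\infty\le\max_k|kr_k|$. Let $u$ be a $2\pi$-periodic step function with jumps $a_i$ at times $t_i\in[0,2\pi)$. As $\eta\to0$, the periodic response of $G_\eta$ to $u$ converges to $\frac1{2\pi}\sum_ia_ir(t-t_i)$, in $C^1$ on each closed interval between consecutive jumps.*

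*Proof.* At $s=j\omega$, the $k$th term has modulus at most $|jk-\eta||r_k|$. All terms except one with $k$ nearest to $\omega$ are $O(\eta)$, uniformly in $\omega$. This proves the first claim.

The impulse response is the derivative of $\eta e^{-\eta t}r(t)$. Extend the jumps periodically, integrate by parts, and sum over past periods. The periodic response is

$$-\eta r(0)u(t)+\frac\eta{1-e^{-2\pi\eta}}\sum_{t-2\pi<t_i\le t}a_ie^{-\eta(t-t_i)}r(t-t_i).$$

The second claim follows. ∎

### 7.2 The Critical Gain

**Theorem 3.** *For every $n\ge2$ there is a scalar $G\in\mathcal G_n$ with $\|G\|_\infty<\pi/(2\log n)$ and the following properties.*

*(a) Under (4), the loop without external input has a periodic solution with an event every $\pi$ time units. Its orbit attracts every solution that starts from a sufficiently close plant state with the same held value.*

*(b) Under (5), for every $\delta\in(0,1]$, the two-output loop $\mathrm{diag}(G,0)$ with a suitable constant added to its output has a periodic solution with an event every $\pi$ time units. Its output stays away from zero.*

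*Proof.* Let $J=\lfloor n/2\rfloor$ and

$$S(t)=\sum_{i=1}^J\frac{\cos((2i-1)t)}{2i-1},\qquad\text{so that}\qquad S'(t)=-\frac{\sin^2(Jt)}{\sin t}.$$

The function $S$ is even, decreases strictly on $[0,\pi]$, and satisfies $S(t+\pi)=-S(t)$. Also $S(0)>\frac12\log(2J+1)\ge\frac12\log n$. Choose $\epsilon\in(0,\pi/(2J))$ with $S(\epsilon)>\frac12\max(\log n,S(0))$.

Apply Lemma 4 with

$$r(t)=\frac{\pi S(t-\epsilon)}{2S(\epsilon)}$$

and the square wave $u$ that equals 1 on $[0,\pi)$ and $-1$ on $[\pi,2\pi)$. The order of $G_\eta$ is $2J$, and

$$\max_k|kr_k|=\frac\pi{4S(\epsilon)}<\frac\pi{2\log n}.$$

The limiting response is $y(t)=S(t-\epsilon)/S(\epsilon)$. It satisfies

$$y(0)=1,\qquad y(t+\pi)=-y(t),\qquad-1<y<2\ \text{ on }[0,\pi),\qquad\dot y(\pi-)<0.\tag{14}$$

Let $G$ be $G_\eta$ multiplied by the constant that makes its periodic response equal to 1 at $t=0$. This constant tends to 1 as $\eta\to0$, and the response inherits the symmetry of $u$. By the $C^1$ convergence, for small $\eta$ the periodic response $y$ of $G$ satisfies (14), and $\|G\|_\infty<\pi/(2\log n)$.

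(a) By scaling, take $\Delta=2$. While the held value is 1, (14) shows that $y$ first leaves $(-1,3)$ at $t=\pi$, through $-1$ and with nonzero slope. The second half-period is symmetric. The detector therefore reproduces $u$.

Let $(A,B,C)$ be a minimal realization of $G$. The eigenvalues of $A$ are simple and equal to $-\eta+jk$ with $k$ odd, so $e^{A\pi}=-e^{-\eta\pi}I$. By transversality, a nearby solution has its next event at a state that differs from the corresponding state of the orbit by a small $\xi$ with $C\xi=0$. Measure time from this event and assume, by symmetry, that the new held value is 1.

The output is then $y(t)+Ce^{At}\xi$. It is $C^1$-close to $y$ and again equals $-1$ at $t=\pi$. So the next event occurs exactly at $t=\pi$, and the deviation there is $-e^{-\eta\pi}\xi$. Iterating proves attraction.

(b) Let the second output be the constant $b=\sqrt{4/\delta-1}>0$. The threshold for the error in the first output is then $\vartheta(y)=\sqrt{\delta(y^2+b^2)}$, and $\vartheta(\pm1)=2$. The function $1-y-\vartheta(y)$ has negative derivative and vanishes at $y=-1$. For $1\le y<2$ we have $y-1<\vartheta(y)$. By (14) and symmetry, the detector again reproduces $u$. ∎

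**Corollary 1.** *For $n\ge2$ and $\delta\in(0,1)$,*

$$\frac1{40\log(100n)}\le\gamma_{\rm abs}(n)<\frac\pi{2\log n},\qquad\frac{(1-\sqrt\delta)^2}{80\log(100n)}\le\gamma_{\rm rel}(n,\delta)<\frac\pi{2\log n}.$$

*Proof.* In Theorem 3, $f$ is a constant plus a free response of $G$, so it is settling. This gives both upper bounds. Theorem 1 gives the lower bound for (5).

For (4), let $\|G\|_\infty<1/(40\log(100n))$ and let $f$ be settling. Then $(I-G)^{-1}$ is stable, so $y^\circ=(I-G)^{-1}f$ has finite total variation on $[0,\infty)$. Theorem 2 with $\lambda=1$, $E=\Delta$ and $T=t_k$ bounds the index $k$ of every event. ∎

The second output in Theorem 3(b) is there because a scalar signal under (5) cannot alternate between two positive samples. For one value of $\delta$, close to the value $0.4$ simulated in [1], a cycle of three samples takes its place.

**Proposition 1.** *Let $\delta=(3-\sqrt5)/2$. There is an absolute constant $C$ such that, for all large $n$, some scalar $G\in\mathcal G_n$ with $\|G\|_\infty\le C/\log n$ is self-sustaining under (5).*

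*Proof.* See Appendix A. ∎

### 7.3 Consequence for the Passivity-Based Design

We use the notation of [1]: $w_1$ is the external input, $y_p$ the plant output, $Q_p$ the plant-side quantizer, and $\tilde y_c$ the signal subtracted from $w_1$.

**Corollary 2.** *Fix any design that satisfies the hypotheses of [1, Theorem 3], with two-dimensional signals and plant indices $\nu_p<0<\rho_p$. Suppose that $Q_p$ vanishes near the origin, as a mid-tread quantizer does, and that the controller has an equilibrium with zero input and output.*

*For every $\tau>0$ there are a stable linear IF-OFP$(\nu_p,\rho_p)$ plant, a constant input $w_1$, and a periodic solution in which the plant-side detector fires every $\tau$ time units and $y_p$ stays away from zero. The order of the plant, $w_1$, and the ranges of $y_p$ and $\tilde y_c$ do not depend on $\tau$.*

*Proof.* We have

$$u^Ty-\rho_p|y|^2-\nu_p|u|^2\ge\frac{|\nu_p|}2|u|^2-\Big(\rho_p+\frac1{2|\nu_p|}\Big)|y|^2.$$

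By the bounded real lemma, every stable linear plant of sufficiently small gain is therefore IF-OFP$(\nu_p,\rho_p)$.

Let $\kappa=m_{21}/m_{22}$, which is nonzero in this design. Take $G$ and $b$ from Theorem 3(b), and set

$$G_p=\kappa^{-1}\mathrm{diag}\Big(G,\frac c{s+1}\Big),\qquad w_1=\Big(0,\frac{\kappa b(1-c)}c\Big).$$

For large $n$ and small $c>0$, this plant has the required indices. Its local loop $y_p=G_p(w_1+\kappa\hat y_p)$ has the periodic solution of Theorem 3(b).

Condition (5) is homogeneous, so we may scale down this solution and $w_1$ until $Q_p(m_{11}\hat y_p)=0$. The remote controller then remains at rest, and we have a solution of the whole interconnection. Replacing $G_p(s)$ by $G_p(\tau s/\pi)$ rescales time and preserves the gain and all signal ranges. ∎

**Remark 4.** The bound in [1, Proposition 1] is positive and independent of $\tau$ on these solutions, so that proposition does not hold as stated. Its proof bounds the derivative of a polar angle by the width of the sector containing the angle. Corollary 2 shows that the statement cannot be repaired by discarding a transient, averaging over events, or keeping the output away from zero.

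## 8 Conclusion

For stable, strictly proper linear loops, no fixed positive bound on the gain prevents self-sustained transmissions at every order. A bound of order $1/\log n$ does, and this order cannot be improved. The same order suffices for an event count in networks with rate-bounded delays, bounded transmission errors and thresholds bounded below.

We have not determined the optimal constant. With the constants proved here, the criterion for (4) improves on $1/(2n)$ once $n\ge200$. For the relative condition, sharpness is proved for every $\delta\in(0,1)$ with two outputs, and for one value of $\delta$ with a single output.

## Appendix A: Proof of Proposition 1

Let $\varphi=(1+\sqrt5)/2$, so that $\sqrt\delta=1/\varphi$. With a held value $u>0$, the next event occurs when $y$ leaves the band $(u/\varphi,\varphi^2u)$. Take

$$(u_0,u_1,u_2)=(\varphi^2,\varphi,1),\qquad t_i=2\pi i/3,$$

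and extend the $u_i$ periodically. Each $u_{i+1}$ is an endpoint of the band of $u_i$. The mean $\bar u$ of the three values lies in $(\varphi,\varphi^2)$, hence inside all three bands.

For a large integer $J$, put $\epsilon=2/J$ and

$$S(t)=\sum_{k=1}^{J-1}\Big(1-\frac kJ\Big)\frac{\cos kt}k,\qquad-S'(t)=\frac{J\sin t-\sin Jt}{4J\sin^2(t/2)}.$$

These formulas give the following facts, with constants independent of $J$:

- $S$ is even and nonincreasing on $[0,\pi]$, and $S(\pi)=O(1)$.
- $S(0)$ and $S(\epsilon)$ both equal $\log J+O(1)$.
- $-S'(t)\ge1/(3t)$ for $\epsilon\le t\le1$.
- $S$ and $S'$ are bounded on each compact subset of $(0,2\pi)$.

Consider

$$Y(t)=f_0+\sum_{i=0}^2b_iS(t-t_i-\epsilon),\qquad b_0+b_1+b_2=0.$$

We have $Y(t_i)=f_0+b_i\log J+O(|b|)$. For large $J$, the three equations $Y(t_i)=u_i$ therefore form a nonsingular linear system in $(f_0,b)$. Its solution satisfies $f_0=\bar u+o(1)$ and $b_i\log J=u_i-\bar u+o(1)$.

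Fix a small $\alpha>0$, and then take $J$ large. On $[t_i,t_{i+1}-\alpha]$, the function $Y$ is within $o(1)$ of the segment from $u_i$ to $\bar u$, so it lies strictly inside the band of $u_i$.

On $[t_{i+1}-\alpha,t_{i+1}]$, we have $S'(t-t_{i+1}-\epsilon)\ge1/(3(\alpha+\epsilon))$, while the derivatives of the other two translates are bounded by an absolute constant. For $\alpha$ small enough, $Y'$ is therefore nonzero there and has the sign of $u_{i+1}-\bar u$. Thus $Y$ first reaches the boundary of the band at $t_{i+1}$, with nonzero slope.

The jumps $a_i=u_i-u_{i-1}$ form a nonzero real vector on $\mathbb Z/3\mathbb Z$ with sum zero. Its two nontrivial Fourier coefficients are conjugate and nonzero. Cyclic convolution by $a$ is therefore invertible on vectors with sum zero. Write $b=a*c$, where $c$ depends linearly on $b$, and apply Lemma 4 to

$$r(t)=2\pi\sum_{i=0}^2c_iS(t-t_i-\epsilon).$$

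Here $\max_k|kr_k|=O(1/\log J)$, and $G_\eta$ has order at most $2J-2$.

Let $Y_\eta$ be $f_0$ plus the periodic response of $G_\eta$ to the input that equals $u_i$ on $[t_i,t_{i+1})$. It depends linearly on $(f_0,b)$ and converges to $Y$ in $C^1$ on each $[t_i,t_{i+1}]$. For small $\eta$, we can therefore solve $Y_\eta(t_i)=u_i$ exactly by a change of $(f_0,b)$ that tends to zero with $\eta$. The first-crossing property persists, so $Y_\eta$ is a periodic output of the loop with samples $u_i$. Taking $J=\lfloor n/2\rfloor$ completes the proof. ∎

## References

[1] A. Rahnama, M. Xia and P. J. Antsaklis, "A passivity-based design for stability and robustness in event-triggered networked control systems with communication delays, signal quantizations and packet dropouts," arXiv:1704.00592, 2017.

[2] H. Yu and P. J. Antsaklis, "Event-triggered output feedback control for networked control systems using passivity: Achieving $L_2$ stability in the presence of communication delays and signal quantization," *Automatica*, vol. 49, 2013.

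[3] M. C. F. Donkers and W. P. M. H. Heemels, "Output-based event-triggered control with guaranteed $L_\infty$-gain and improved and decentralized event-triggering," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[4] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[5] V. S. Dolk, D. P. Borgers and W. P. M. H. Heemels, "Output-based and decentralized dynamic event-triggered control with guaranteed $L_p$-gain performance and Zeno-freeness," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[6] A. Cervin and K. J. Åström, "On limit cycles in event-based control systems," *Proc. IEEE Conference on Decision and Control*, 2007.

[7] M. Beschi, S. Dormido, J. Sánchez and A. Visioli, "Characterization of symmetric send-on-delta PI controllers," *Journal of Process Control*, vol. 22, pp. 1930–1945, 2012.

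[8] J. Chacón, J. Sánchez, A. Visioli, L. Yebra and S. Dormido, "Characterization of limit cycles for self-regulating and integral processes with PI control and send-on-delta sampling," *Journal of Process Control*, vol. 23, pp. 826–838, 2013.

[9] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, 1987.

[10] K. Glover, R. F. Curtain and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control and Optimization*, vol. 26, 1988.

[11] K. J. Åström, "Oscillations in systems with relay feedback," in *Adaptive Control, Filtering, and Signal Processing*, Springer, 1995.

[12] S. G. Samko, A. A. Kilbas and O. I. Marichev, *Fractional Integrals and Derivatives*, Gordon and Breach, 1993.

[13] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
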